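# Packing Rooted Directed Cuts in a Randomly Weighted Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a finite directed graph in which every vertex can be reached from the root, and give its edges independent weights 0 or 1, with arbitrary probabilities. Let $\nu$ be the value of a maximum packing of rooted directed cuts, which equals the least weight of a spanning arborescence. We show that $\nu$ is stochastically dominated by the Poisson variable having the same probability of being zero, whenever this probability is positive. We also show that the generating function of $\nu$ is bounded on $[0,\infty)$ by that of the Poisson variable having the same mean. In particular, $\operatorname{Var}\nu\le \mathbb E\nu\le-\log\Pr(\nu=0)$. The bounds extend to binomial and Poisson weights, are sharp, and fail for minimum spanning trees of undirected graphs.

## 1. Introduction

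Let $G$ be a finite directed graph with vertex set $N$ and root $r$, and put $V=N-r$. We assume that there are no loops, that no edge is directed toward $r$, and that every vertex can be reached from $r$. The edges entering a nonempty set $X\subseteq V$ form a *rooted directed cut*. For a nonnegative integer weight vector $w$, let $\nu(w)$ be the largest number of such cuts, repetitions allowed, that together use each edge $e$ at most $w(e)$ times. Building on Edmonds [7], Fulkerson [8] proved that $\nu(w)$ is the least weight of a spanning arborescence rooted at $r$. Below, "arborescence" always has this meaning.

Suppose now that the edges fail independently, each with its own probability. Give weight 1 to failed edges and weight 0 to the others. Then $\nu$ is the largest number of disjoint cuts that have failed completely. It is also the least number of repairs after which every vertex can again be reached from $r$. The question we treat is what can be said about the distribution of $\nu$ when nothing is assumed about $G$.

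The answer is that $\nu$ obeys Poisson bounds. Write
$$m=\mathbb E\nu,\qquad q=\Pr(\nu=0),\qquad \lambda=-\log q .$$
We shall prove that, if $q>0$,
$$\Pr(\nu\ge k)\le\sum_{j\ge k}e^{-\lambda}\frac{\lambda^j}{j!}\qquad\text{for all }k. \tag{1.1}$$
Whatever the value of $q$, we shall prove that
$$\mathbb E z^{\nu}\le e^{(z-1)m}\qquad\text{for all }z\ge0, \tag{1.2}$$
$$\operatorname{Var}\nu\le m\le\lambda. \tag{1.3}$$
By Markov's inequality, (1.2) gives Chernoff's bounds:
$$\Pr(\nu\ge x)\le e^{x-m}(m/x)^x\quad(x>m),\qquad \Pr(\nu\le x)\le e^{x-m}(m/x)^x\quad(0<x<m). \tag{1.4}$$
Neither the size of $G$ nor the sizes of its cuts appear in these statements. They include the distance from $r$ to a vertex $t$ as a special case: add edges of weight 0 from $t$ to all other vertices of $V$.

The directions matter. In an undirected triangle whose edges fail with small probability $p$, the minimum spanning tree has positive weight with probability about $3p^2$, and weight 2 with probability $p^3$. Since $p^3$ is much larger than $(3p^2)^2$, each of (1.1), (1.2) and (1.3) fails.

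The closest earlier bounds known to us are the following.

- Fulkerson's theorem and the inequality of van den Berg and Kesten [4] give $\Pr(\nu\ge k)\le(1-q)^k$, and hence $m\le e^\lambda-1$. Inequality (1.3) improves this exponentially.
- Baron and Kahn [3] give a Poisson-type upper tail for disjoint occurrences. Its parameter here is the expected number of all failed cuts, which can be exponential in $|V|$.
- Talagrand's inequality [14] gives concentration on a scale set by $|V|$ or by the number of edges in the packed cuts, rather than by $m$.
- The cut-packing bounds on the reliability $q$ (see [6]) use cuts chosen before the failures are seen. The differential inequality of Grimmett and Piza [11] involves $m$, but bounds $q$ only after the failure probabilities have been raised.
- For distances with exponential weights, Aldous [1] bounds the variance by a multiple of the mean.

Gladkov [9] has conjectured strengthenings of [4], including a Poisson comparison, for the number of disjoint open paths between two vertices. We do not settle those conjectures. Random minimum arborescences with continuous weights are studied in [2, 13].

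Section 2 describes the cuts chosen by Fulkerson's algorithm. We prove (1.1) in Section 3, and (1.2) for $z<1$ and $z>1$ in Sections 4 and 5. These sections need only a weaker hypothesis. Call the edges directed toward a vertex its *bundle*, and assume:

**(H)** *All weights are 0 or 1, and the weight vectors of different bundles are independent.*

Section 6 treats larger weights. The resampling used below comes from Wilson's cycle popping [16], the cluster popping of Gorodezky and Pak [10], and partial rejection sampling [12]. Its bookkeeping by heaps is due to Cartier and Foata [5] and Viennot [15]. The new step in each proof is to undo the resampling in an order dictated by a cheapest route from the root.

## 2. The family $L$

Until Section 6, all weight vectors are $(0,1)$-vectors. To *open* $U\subseteq V$ is to give weight 0 to all bundles of $U$; this turns $w$ into a vector $w^U$.

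A nonempty set $K\subseteq V$ is *strong* in $w$ if the zero edges with both ends in $K$ connect it strongly. It is a *source* if, in addition, no zero edge enters it. The union of two intersecting strong sets is strong. A set that is strong in some vector is strong in every vector in which it is open.

An edge $(a,u)$ of an arborescence $T$ is a *leading edge* for $K$ if $u\in K$ and the path of $T$ from $r$ to $a$ avoids $K$. Every nonempty $K\subseteq V$ has one.

**Lemma 2.1.** *Let $(a,u)$ be a leading edge of $T$ for $K$. Suppose every vertex of $K$ can be reached from $u$ by zero edges of $w$ inside $K$. Then*
$$\nu(w)\le w(a,u)+\sum_{e\in T,\ \operatorname{head}(e)\notin K}w(e).$$
*In particular, if $K$ is strong in $w$, then*
$$\nu(w^K)\le\nu(w)\le\nu(w^K)+1. \tag{2.1}$$

*Proof.* Replace the edges of $T$ directed toward $K-u$ by a tree of zero edges that spans $K$ from $u$. The vertex $u$ is still reached from $r$, hence so is all of $K$, hence so is every other vertex. For (2.1), take $T$ optimal for $w^K$. ∎

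Define a family $L(w)$ of subsets of $V$ by induction on size. Let $I(X)$ be the union of the members properly contained in $X$, and put
$$X\in L(w)\iff X\text{ is a source in }w^{I(X)}.$$
These are the sets whose cuts receive positive weight in the algorithm of [8]. The minimal members are the sources of $w$. The definition is *local*: whether $X\in L(w)$ depends only on the bundles of $X$. Also,
$$\text{an edge entering }X\in L(w)\text{ has weight 1, and its head is not in }I(X). \tag{2.2}$$

Call a subfamily of $L(w)$ *closed* if, along with any member, it contains all members inside that one. The next lemma is essentially contained in [8].

**Lemma 2.2.** *Two members of $L(w)$ are disjoint or nested, and no edge enters both. If $\mathcal D$ is a closed subfamily with union $D$, then $\nu(w^D)=|L(w)|-|\mathcal D|$. In particular, $\nu(w)=|L(w)|$.*

*Proof.* Suppose members $X,Y$ meet and are not nested, with $|X|+|Y|$ least. Some edge $(a,b)$ from $X-Y$ to $X\cap Y$ is zero in $w^{I(X)}$. It enters $Y$, so it has weight 1 in $w$. Thus $b$ lies in a member $X'\subsetneq X$. By minimality $X'\subsetneq Y$, contradicting (2.2). So members are disjoint or nested, and by (2.2) no edge enters two of them.

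Let $J$ be the union of all members. If $\nu(w^J)>0$, then $w^J$ has a source $X$. A member $Y$ meeting $X$ is strong in $w^J$, so $Y\subseteq X$. Moreover $Y\ne X$, because some edge enters $Y$ and this edge is zero in $w^J$. Hence $X$ is not a member, and $J\cap X=I(X)$. But the latter equation makes $X$ a member. So $\nu(w^J)=0$.

A minimal member outside $\mathcal D$ is strong in $w^D$. Opening such members one at a time and using (2.1) gives $\nu(w^D)\le|L(w)|-|\mathcal D|$. Conversely, by (2.2), the members outside $\mathcal D$ give disjoint cuts all of whose edges have weight 1 in $w^D$. ∎

Thus $\nu$ counts the events $\{X\in L\}$ that occur. These events need not be negatively correlated. For an example, let $V=\{a,b,t\}$. Give weight 1 to $(r,a),(r,b),(b,t)$, weight 0 to $(t,a),(t,b)$, and a random weight to $(a,t)$. If this weight is 0, the only member is $\{a,t\}$. If it is 1, the members are $\{t\}$ and $\{a,b,t\}$, so these two always occur together.

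## 3. Heaps and the Poisson bound

Assume (H), and fix $z$ with $0\le z<1$. Independently of everything else, mark each nonempty $X\subseteq V$ *good* with probability $z$ and *bad* otherwise. The proof of (1.1) uses only $z=0$, where all sets are bad. The other values are needed in Section 4.

Store the mark of $X$ at a fixed vertex of $X$. The *state* of a vertex consists of the weights of its bundle and the marks stored there. States of different vertices are independent, and we consider only states of positive probability. We write $p(\cdot)$ for the probability of given states, or of given weights, on a set of vertices. Notions defined for weight vectors apply to states by ignoring the marks.

A *trap* is a minimal bad member of $L$. Whether $X$ is a trap depends only on the state on $X$, and distinct traps are disjoint by Lemma 2.2. Let $Z(A)$ be the probability that $A\subseteq V$ contains no trap. Then
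$$Z:=Z(V)=\mathbb E z^\nu .$$
We assume $Z>0$, which is automatic when $z>0$.

A *piece* $\alpha$ is a set $X$ together with a state on $X$ that makes it a trap. For a state $\sigma$, let $\alpha\sigma$ be the result of overwriting $\sigma$ on $X$ by $\alpha$. A *heap* is a word $H=\alpha_1\cdots\alpha_k$ in the pieces, taken up to interchange of adjacent disjoint pieces. Put
$$p(H)=\prod_i p(\alpha_i),\qquad H\sigma=\alpha_1(\cdots(\alpha_k\sigma)).$$
The *support* of $H$ is the union of the sets of its pieces. A piece is *first* if it can be moved to the front. A *pyramid* is a heap with exactly one first piece, and it is a *$u$-pyramid* if this piece contains $u$.

The next two lemmas are standard in substance [5, 12, 15]. We include their proofs.

**Lemma 3.1.** *Let $A\subseteq V$. If $H$ is a heap in $A$ and $\sigma$ is a trap-free state on $A$, then the traps of $H\sigma$ are the first pieces of $H$. For every state $\omega$ on $A$,*
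$$\sum_{(H,\sigma):\ H\sigma=\omega}p(H)p(\sigma)=p(\omega), \tag{3.1}$$
*the sum being over such pairs. Consequently the heaps in $A$ have total weight $\sum_H p(H)=1/Z(A)$.*

*Proof.* A first piece is a trap by locality. Conversely, let $X$ be a trap of $H\sigma$. It meets some piece, since $\sigma$ is trap-free; let $\alpha_i$ be the earliest. Both $X$ and $\alpha_i$ are traps of $\alpha_i\cdots\alpha_k\sigma$, so they coincide, and $\alpha_i$ is first.

Now start from a random state on $A$. As long as there is a trap, select one by a fixed rule and resample its vertices. This process stops almost surely. Indeed, fix a trap-free state $\sigma^*$. Every trap contains a vertex whose state differs from that in $\sigma^*$, so each step lowers the number of such vertices with probability at least $p(\sigma^*)$.

A run that resamples $\alpha_1,\dots,\alpha_k$ and ends at $\sigma$ begins at $\alpha_1\cdots\alpha_k\sigma$. Its probability is $p(\alpha_1)\cdots p(\alpha_k)p(\sigma)$. By the first paragraph, for each pair $(H,\sigma)$ exactly one word for $H$ obeys the selection rule. This proves (3.1). Summing over $\omega$ gives the last assertion. ∎

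Define $\mu$ by Möbius inversion from
$$-\log Z(A)=\sum_{\emptyset\ne S\subseteq A}\mu(S).$$

**Lemma 3.2.** *Let $u\in V$. Every heap factors uniquely as $H'Q$, where $H'$ avoids $u$ and $Q$ is empty or a $u$-pyramid. If $u\in S$, then*
$$\mu(S)\le\sum\{p(Q): Q\text{ is a }u\text{-pyramid with support }S\}. \tag{3.2}$$

*Proof.* Say that an occurrence of a piece *follows* another if it can be reached from it by a left-to-right chain of occurrences in which consecutive pieces meet. The factor $Q$ must consist of the earliest occurrence containing $u$, if there is one, and all that follow it. These occurrences can be moved to the end of the word. This gives the factorization.

Let $k(Q)$ count the pieces of $Q$ that contain $u$. Split off the last of them, with all that follow it, and repeat. This identifies the $u$-pyramids having $k(Q)=k$ with the $k$-tuples of $u$-pyramids having $k(Q)=1$. Let $\rho$ be the total weight of the latter inside a set $A\ni u$. The factorization and Lemma 3.1 give $Z(A-u)/Z(A)=\sum_{k\ge0}\rho^k$. Therefore
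$$\sum_{u\in S\subseteq A}\mu(S)=\log\frac{Z(A-u)}{Z(A)}=\sum_{k\ge1}\frac{\rho^k}{k}=\sum_{u\text{-pyramids }Q\text{ in }A}\frac{p(Q)}{k(Q)}.$$
By inversion, $\mu(S)$ is the sum of $p(Q)/k(Q)$ over the $u$-pyramids with support $S$. ∎

Now take $z=0$, so that traps are sources and $Z=q$. Independently choose a heap $H$ with probability $Zp(H)$ and a trap-free state $\sigma$ with probability $p(\sigma)/Z$. By (3.1), the state $\omega=H\sigma$ has the original distribution. We shall build an arborescence for $\omega$ one edge at a time.

Begin with $A_0=V$, $H_0=H$ and $\sigma_0=\sigma$. After $i$ steps we shall have vertices $v_1,\dots,v_i$, the set $A_i=V-\{v_1,\dots,v_i\}$, and
$$H=H_iQ_i\cdots Q_1,\qquad \sigma_i=Q_i\cdots Q_1\sigma .$$
Here $H_i$ lies in $A_i$, and each $Q_j$ is empty or a $v_j$-pyramid.

By Lemma 3.1, every source of $\sigma_i$ is the first piece of some $Q_j$, and so contains $v_j$. Thus $A_i$ contains no source of $\sigma_i$. If $A_i\neq\emptyset$, some edge $e_{i+1}$ entering $A_i$ is therefore zero in $\sigma_i$. Choose it by a fixed rule, call its head $v_{i+1}$, and factor $H_i=H_{i+1}Q_{i+1}$ at $v_{i+1}$ by Lemma 3.2.

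The edges $e_1,\dots,e_n$, where $n=|V|$, form an arborescence. If $Q_{i+1}$ is empty, then $H_i$ avoids $v_{i+1}$, and so $e_{i+1}$ is still zero in $\omega=H_i\sigma_i$. Hence
$$\nu(\omega)\le\#\{i:Q_i\text{ is nonempty}\}. \tag{3.3}$$

Condition on $\sigma,Q_1,\dots,Q_i$. These determine $v_1,\dots,v_{i+1}$. Because the factorization is a bijection and $p$ is multiplicative, $H_i$ has conditional distribution $Z(A_i)p(\cdot)$ on the heaps in $A_i$. Put $t_i=-\log Z(A_i)$, so that $t_0=\lambda$ and $t_n=0$. Then $Q_{i+1}$ is empty with conditional probability
$$Z(A_i)/Z(A_{i+1})=e^{-(t_i-t_{i+1})}.$$
Its contribution to (3.3) is thus conditionally dominated by a Poisson variable of mean $t_i-t_{i+1}$, a number determined by the conditioning. By downward induction on $i$, the contribution of $Q_{i+1},\dots,Q_n$ is conditionally dominated by a Poisson variable of mean $t_i$. Taking $i=0$, we obtain

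**Theorem 3.3.** *Under (H), if $q>0$, then $\nu$ is stochastically dominated by a Poisson variable of mean $-\log q$.*

## 4. The lower tail

We now take $0<z<1$ and apply (3.2), choosing $u$ to be a vertex of $S$ nearest to the root in the following sense.

Let $w$ be a weight vector and $\emptyset\ne S\subseteq V$. Let $J$ be the union of the members of $L(w)$ that avoid $S$. For $x\notin S$, let $\operatorname{dist}(x)$ be the least $w^J$-weight of a path from $r$ to $x$ avoiding $S$. Among the edges $(a,u)$ entering $S$, choose by a fixed rule one that minimizes $\operatorname{dist}(a)$. Put
$$d(w,S)=\operatorname{dist}(a),\qquad u(w,S)=u,\qquad B(w,S)=\{x\in N-S:\operatorname{dist}(x)\le d(w,S)\}.$$
The number $d(w,S)$ is finite, and all three objects depend only on the bundles outside $S$. Let $\ell(w,A)$ be the number of members of $L(w)$ contained in $A$.

**Lemma 4.1.** *With $d=d(w,S)$, $B=B(w,S)$ and $A=N-B$,*
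$$\nu(w)\ge d+\ell(w,B)+\ell(w,A). \tag{4.1}$$
*If $S\in L(w)$, then equality holds, and no member inside $A$ properly contains $S$.*

*Proof.* For $0\le j<d$, consider the edges leaving $\{x\notin S:\operatorname{dist}(x)\le j\}$. They form a rooted directed cut, and none of them enters $S$. Each therefore has weight 1 in $w^J$, and its head is at distance $j+1$. So these $d$ cuts are disjoint, and their heads lie in $B-J$. The cuts of the members inside $B$ have their heads in $J$, and those of the members inside $A$ have their heads in $A$. Together all these cuts form a packing, which proves (4.1).

Let $S\in L(w)$. Members inside $S$ lie in $A$. A member avoiding $S$ is strong in $w^J$, so dist is constant on it, and it lies in $B$ or in $A$.

Any other member $Y$ properly contains $S$. It contains $a\in B$, since $(a,u)$ enters only one member. A shortest path from $r$ to $a$ must therefore enter $Y$. As $J\cap Y\subseteq I(Y)$, the entering edge has weight 1 in $w^J$, by (2.2). Different members use different edges, so there are at most $d$ such $Y$. ∎

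**Lemma 4.2.** *Let $Q$ be a pyramid with support $S$ and first piece on $X$. Let $\sigma$ be a state with $u(\sigma,S)\in X$, and let $w$ be the weight vector of $Q\sigma$. Then*
$$d(w,X)=d(\sigma,S),\qquad B(w,X)=B(\sigma,S).$$

*Proof.* Write $Q=\alpha_1\cdots\alpha_k$, with sets $X_1=X,X_2,\dots,X_k$. Each $X_i$ with $i>1$ meets an earlier set. Let $J$ and $J'$ be the unions of the members of $L(w)$ that avoid $S$ and $X$, respectively.

Suppose $Y\in L(w)$ avoids $X$ and meets $S$. Let $X_i$ be the earliest set meeting $Y$. By locality, $Y$ and $X_i$ both belong to $L(\alpha_i\cdots\alpha_k\sigma)$, so they are nested. The set $X_i$ meets an earlier set and $Y$ does not, so $Y\subsetneq X_i$. Thus $Y\subseteq S$. By (2.2), applied to $X_i$, no edge entering $S$ has its head in $Y$.

It follows that $J'-S=J$, and that no edge entering $S$ has its head in $J'$. Such an edge also has weight 1 in $w$, because it enters the earliest piece containing its head. So it has weight 1 in $w^{J'}$.

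Now $w$ and $\sigma$ agree outside $S$. Hence every path from $r$ that meets $S$ has $w^{J'}$-weight greater than $d(\sigma,S)$, while paths avoiding $S$ have equal weights in $w^{J'}$ and $w^J$. The edge that defines $u(\sigma,S)$ enters $X$. Both assertions follow. ∎

**Theorem 4.3.** *Under (H), the function $-(\log\mathbb E z^\nu)/(1-z)$ is nonincreasing on $0<z<1$. Consequently (1.2) holds for $0\le z\le1$.*

*Proof.* With $Z=\mathbb E z^\nu$, differentiation shows that the first assertion amounts to
$$-Z\log Z\le(1-z)\,\mathbb E[\nu z^{\nu-1}]. \tag{4.2}$$
Call $(Q,\sigma)$ *anchored* if $\sigma$ is trap-free and $Q$ is a $u(\sigma,S)$-pyramid, where $S$ is the support of $Q$. By (3.2),
$$-Z\log Z=\sum_{\sigma\text{ trap-free}}\ \sum_Sp(\sigma)\mu(S)\le\sum_{(Q,\sigma)\text{ anchored}}p(Q)p(\sigma). \tag{4.3}$$

Group the anchored pairs by the weight vector $w$ of $Q\sigma$ and the set $X\in L(w)$ of the first piece. Fix a group, and put $d=d(w,X)$, $B=B(w,X)$ and $A=N-B$. Subscripts will denote restriction to the bundles of a set.

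By Lemma 4.2, every $Q$ in the group lies in $A$. So every $\sigma$ in the group has the weights $w_B$ on $B$. By Lemmas 4.1 and 4.2,
$$\nu(\sigma)\ge d+\ell(w,B)+\ell(\sigma,A).$$

Fix $Q$ and the weight vector $s$ of $\sigma$, and sum $p(\sigma)$ over the trap-free markings. The result is
$$p(s)z^{\nu(s)}\le p(w_B)\,z^{d+\ell(w,B)}\cdot p(s_A)\,z^{\ell(s,A)}.$$
The product $p(s_A)z^{\ell(s,A)}$ is the total probability of the trap-free states on $A$ with weights $s_A$. The group therefore contributes at most
$$p(w_B)\,z^{d+\ell(w,B)}\sum p(Q)p(\sigma').$$
Here $Q$ runs over the pyramids in $A$ with first piece on $X$, and $\sigma'$ over the trap-free states on $A$ for which $Q\sigma'$ has weights $w_A$.

By Lemma 3.1, this last sum is the probability that the weights on $A$ are $w_A$ and that $X$ is the only trap in $A$. No member inside $A$ properly contains $X$. So $X$ is the only trap exactly when it is bad and all other members inside $A$ are good. The sum is thus
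$$p(w_A)(1-z)z^{\ell(w,A)-1}.$$
By the case of equality in Lemma 4.1, the group contributes at most $p(w)(1-z)z^{\nu(w)-1}$. There are $\nu(w)$ choices of $X$, and so (4.3) gives (4.2).

Finally, the function in the theorem tends to $m$ as $z\to1$. This gives (1.2) for $0<z<1$, and the endpoints follow by continuity. ∎

## 5. The upper tail

For the upper tail we can say more. The binomial moments of $\nu$ are at most what they would be if the events $\{X\in L\}$ were independent.

**Theorem 5.1.** *Assume (H), and let $\pi_X=\Pr(X\in L)$. For every $k\ge1$,*
$$\mathbb E\binom{\nu}{k}\le\sum_{\{X_1,\dots,X_k\}}\pi_{X_1}\cdots\pi_{X_k}\le\frac{m^k}{k!}, \tag{5.1}$$
*the sum being over families of $k$ distinct sets. Hence*
$$\operatorname{Var}\nu\le\sum_X\pi_X(1-\pi_X),\qquad \mathbb E z^\nu\le\prod_X\bigl(1+(z-1)\pi_X\bigr)\le e^{(z-1)m}\quad(z\ge1). \tag{5.2}$$

Marks are not used in this section. A *piece* is now a set $X$ together with weights on its bundles that make it a member of $L$. The pieces on $X$ have total probability $\pi_X$.

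A *history* of length $j$ is a sequence of pieces $\alpha_1,\dots,\alpha_j$, on sets $X_1,\dots,X_j$, together with a weight vector $w$. Its *mass* is $p(\alpha_1)\cdots p(\alpha_j)p(w)$. Its *predecessor* is $(\alpha_1,\dots,\alpha_{j-1};\alpha_jw)$. One may think of $w$ as the current vector after the pieces have been resampled in turn.

With a history we associate the following objects.

- $U$ is $X_1\cup\dots\cup X_j$, and $x$ is its largest vertex in a fixed numbering $1,\dots,n$ of $V$.
- $K$ is the vertex set of the component containing $x$ in the hypergraph with edges $X_1,\dots,X_j$.
- $\mathcal D$ is the closed family of members $Y\in L(w)$ that avoid $K$ and have $\max Y<x$. Its union is $D$.
- $\eta=w^{U\cup D}$, and $g=\nu(\eta)$ is the *value* of the history.
- The *entry* is the least vertex that is the head of a leading edge for $K$ in some minimum-weight arborescence for $\eta$.

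For $j=0$ we take $U=K=D=\emptyset$ and $x=0$. Then $g=\nu(w)$, and there is no entry. None of these objects depends on the order of the pieces.

Histories of length 0 are *admissible*. A history of length $j>0$ is admissible if its predecessor is admissible and its entry lies in $X_j$ but in none of $X_1,\dots,X_{j-1}$.

To *extend a history at* $Y\in L(w)$ is to append the piece $(Y,w_Y)$ and replace $w$ by any vector that agrees with it outside $Y$. The masses of all extensions at $Y$ add up to the mass of the history.

**Lemma 5.2.** *Let an admissible history have value $g$. For each $t=0,\dots,g-1$ there is a member $Y\in L(w)$ such that every extension at $Y$ is admissible and has value $t$.*

*Proof.* List the members outside $\mathcal D$ as $Y_1,\dots,Y_s$, in increasing order of their largest vertices, breaking ties by increasing size. Each initial segment, together with $\mathcal D$, is closed. Let $\eta_i$ be $\eta$ with $Y_1,\dots,Y_i$ opened. Then $Y_i$ is strong in $\eta_{i-1}$, and $\nu(\eta_s)=0$ by Lemma 2.2. By (2.1) there is an $i$ with
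$$\nu(\eta_{i-1})=t+1,\qquad\nu(\eta_i)=t. \tag{5.3}$$
Put $Y=Y_i$ and $\mathcal O=\mathcal D\cup\{Y_1,\dots,Y_i\}$. Use primes for the objects associated with an extension at $Y$.

We first show that
$$Y\subseteq K',\qquad \mathcal D'=\{W\in\mathcal O:W\cap K'=\emptyset\}. \tag{5.4}$$
If $\max Y\ge x$, then $x'=\max Y$. Otherwise $Y$ meets $K$, because $Y\notin\mathcal D$, and then $x'=x$ and $K\subseteq K'$. In both cases $Y\subseteq K'$. By locality, the extension does not change the members that avoid $K'$. In the first case, a member of $\mathcal D'$ belongs to $\mathcal D$ or precedes $Y$ in the list. In the second case it belongs to $\mathcal D$. Conversely, each $W\in\mathcal O$ has $\max W\le x'$, with strict inequality if $W$ avoids $K'$. This proves (5.4).

Let $K''$ be the union of $K'$ with the members of $\mathcal O$ that meet it. Since $Y\subseteq U'$, we have $\eta'=w^{U'\cup D'}$. By (5.4), $\eta_i$ is $\eta'$ with $K''$ opened. In particular $\eta_i\le\eta'$, and the vectors $\eta_{i-1}$, $\eta_i$ and $\eta'$ agree outside $K''$. We need two further facts.

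(a) *Both $K'$ and $K''$ are strong in $\eta_{i-1}$, and all vertices of $U\cup(K''-Y)$ are open in $\eta_{i-1}$.*

Indeed, each of $K'$ and $K''$ is a connected union of $Y$ with sets $X_h$, $h\le j$, and members of $\mathcal O-\{Y\}$. The set $Y$ is strong in $\eta_{i-1}$. The others are open, and hence strong.

(b) *In $\eta'$, the set $K'$ is open and strong, and every vertex of $K''$ can be reached from $K'$ by zero edges inside $K''$.*

The first part is clear. For the second, use induction on the size of a member $W\in\mathcal O$ meeting $K'$. Every vertex of $W$ is reached from $W\cap K'$ by a path inside $W$ that is zero in $w^{I(W)}$. Suppose an edge of this path is not zero in $\eta'$. Then its head lies in a smaller member of $\mathcal O$ that is not in $\mathcal D'$. That member meets $K'$ by (5.4), so the head can be reached by induction. Hence every vertex of the path can be reached.

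Now take an arborescence of $\eta_i$-weight $t$, with a leading edge $(a,b)$ for $K''$. If $b\notin Y$, then (a) and Lemma 2.1 give $\nu(\eta_{i-1})\le t$, contrary to (5.3). So $b\in Y\subseteq K'$. Then (b) and Lemma 2.1 give $\nu(\eta')\le t$. Since $\eta'\ge\eta_i$, the extension has value exactly $t$.

Let $u'$ be its entry. It is the head of a leading edge for $K'$ in an arborescence whose $\eta'$-weight is $t$, and whose $\eta_i$-weight is therefore at most $t$. The vectors $\eta_{i-1}$ and $\eta_i$ agree outside $K'$. If $u'\in U$, then (a) and Lemma 2.1, applied to $K'$, again give $\nu(\eta_{i-1})\le t$. So $u'\in Y-U$, and the extension is admissible. ∎

*Proof of Theorem 5.1.* For $0\le j\le k$, let $M_j$ be the sum, over the admissible histories of length $j$, of the mass times $\binom{g}{k-j}$. For $j<k$,
$$\binom{g}{k-j}=\sum_{t=0}^{g-1}\binom{t}{k-j-1}.$$
A history has only one predecessor, so Lemma 5.2 gives $M_j\le M_{j+1}$. Thus $\mathbb E\binom\nu k=M_0\le M_k$, and $M_k$ is the total mass of the admissible histories of length $k$.

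In such a history the sets $X_1,\dots,X_k$ are distinct. Moreover, the history can be recovered from $w$ and the unordered family of its pieces. These data determine the entry. The last piece is the only one containing the entry. We then know the corresponding data for the predecessor, and can continue.

So each family of $k$ pieces on distinct sets occurs at most once with each $w$. Summing the masses gives the first inequality of (5.1). The second holds because $\sum_X\pi_X=m$.

The case $k=2$ gives the variance bound in (5.2). Multiplying (5.1) by $(z-1)^k$ and summing over $k$ gives the other bound. ∎

Theorems 3.3, 4.3 and 5.1 establish (1.1)–(1.4) under (H).

## 6. Larger weights

Some restriction on integer weights is necessary, as a graph with a single edge shows. The following one admits nonnegative integer constants, binomial variables and Poisson variables.

**Theorem 6.1.** *Let the edge weights be independent. Suppose each is a sum of finitely many independent variables, every one of which is $(0,1)$-valued or Poisson. Then (1.2)–(1.4) hold, and so does (1.1) if $q>0$.*

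*Proof.* First suppose there are no Poisson summands. If an edge $(a,b)$ has weight $\xi_1+\dots+\xi_h$, replace it by a path from $a$ to $b$ with weights $\xi_1,\dots,\xi_h$. Add a zero edge from $b$ to each interior vertex of this path.

An arborescence of $G$ extends to one of the new graph with the same weight. Conversely, an arborescence of the new graph that uses the last edge of such a path must use the whole path, for otherwise it would contain a directed circuit through $b$. The paths used in full then give an arborescence of $G$ of no greater weight. Thus $\nu$ is unchanged, and the new graph satisfies (H).

In general, realize each Poisson summand as the number of points of a Poisson process on $[0,1]$. Replace it by the number of occupied dyadic intervals of length $2^{-i}$. This is a binomial variable that vanishes exactly when the summand does, and it increases to the summand as $i\to\infty$. The corresponding packing values increase to $\nu$ and have the same probability of being zero. Inequalities (1.1) and (1.2), and the bound $\mathbb E\binom\nu2\le m^2/2$, pass to the limit by monotone or bounded convergence. They imply (1.3) and (1.4). ∎

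If $G$ is itself an arborescence and the weights are Poisson, then $\nu$ is Poisson, and equality holds throughout (1.1), (1.2) and (1.3). The construction in the last proof approaches this case with $(0,1)$-weights, so these three bounds are sharp for such weights as well.

The blocking relation of [8] suggests the same questions for the maximum packing of arborescences. Our proofs depend on the local, nested family $L$, and they do not answer those questions.
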